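\documentclass{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\def\F{\mathcal{F}}
\def\Mem{\mathcal{S}}
\def\Exc{\mathcal{N}}
\def\mstep{\bar{\mathrm{g}}}
\def\sign{\mathop{\mathrm{sign}}}

\title{On exact convergence of stochastic approximation algorithms with multiplicative step size adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider algorithms that search for a zero $x_*$ of a function
$\varphi$ from noisy measurements and multiply their step size by a
data-dependent factor. Plakhov and Cruz gave conditions under which the
simplest such algorithm converges to an approximation of a zero. We ask
when the limit can be the zero itself.

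Let the noise be additive, with positive density and finite variance.
Take any algorithm with finite memory, scalar or coordinatewise step
sizes, factors bounded away from $0$ and $\infty$, and moves at most
linear in the measurement. If $\varphi$ is continuous at its zero $x_*$,
the algorithm converges to $x_*$ with probability $0$. The only
exceptions are countably many positions of $x_*$ for degenerate rules.
For a monotone function of one variable, an algorithm of this class that
finds every position of $x_*$ exists if and only if $\varphi$ jumps at
$x_*$, and convergence can then be geometric.

We also give a rule with a matrix step size in $\R^n$, which uses one
measurement and $O(n^2)$ operations per step. Suppose that each
measurement, given the line it spans, is wrongly oriented with
probability at most $(1-\epsilon)/2$, where $\epsilon>0$ is known. Then
the rule minimizes any convex function having a minimum, from any
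starting point, with error $O(e^{-c\epsilon^2t/n^2})$ almost surely; $c$
is an absolute constant. The same rate holds for streaming linear
regression with almost half of the responses corrupted, for any law of
the regressors that gives no mass to hyperplanes.
\end{abstract}

\section{Introduction}

Suppose that the values of a function $\varphi$ are available only with
a random error, and that we need a point $x_*$ where $\varphi$ vanishes
or changes sign. The Robbins--Monro algorithm \cite{RM} uses the
recursion
\begin{equation}\label{rm}
x_t=x_{t-1}-\gamma_{t-1}y_t,\qquad t=1,2,\ldots,
\end{equation}
where $y_t$ is a measurement of $\varphi(x_{t-1})$ and the step sizes
$\gamma_t$ are fixed in advance. Kesten \cite{Ke} proposed to lower the
step size only when two consecutive measurements differ in sign. In delta
modulation \cite{Ja} and in the training of neural networks
\cite{SA,RB,Ba} one goes further, and multiplies the step size at every
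instant by a factor which may be greater or less than one. The simplest
rule of this kind is
\begin{equation}\label{pc}
\gamma_t=\left\{
\begin{array}{ll}
\min\{u\gamma_{t-1},\,\mstep\}&\textrm{ if }\ y_{t-1}y_t>0,\\
d\gamma_{t-1}&\textrm{ if }\ y_{t-1}y_t\le0,
\end{array}\right.
\qquad 0<d<1<u.
\end{equation}

Plakhov and Cruz \cite{PC} analysed the algorithm (\ref{rm}),
(\ref{pc}). For smooth $\varphi$ and atomless noise with median zero,
under some further assumptions, they proved a.s.\ convergence for $ud<1$
and a.s.\ divergence for $ud>1$. The rule is attractive because its step
size can decay geometrically. However, the limit is only guaranteed to
lie in a neighborhood of the set of zeros. Two questions arise. Is the
loss of precision a defect of the rule (\ref{pc}), which a better rule
would remove? And can multiplicative adaptation ever give geometric
convergence to the zero itself, when the noise does not die out?

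The negative results known to us concern particular rules; see, e.g.,
\cite{PDF} for a test based on products of consecutive gradients. The
theory of learning with finite memory \cite{HC} does not answer the first
question, since $x_t$ and $\gamma_t$ can store an unlimited amount of
information.

The second question is related to search with errors. If a function of
one variable jumps at $x_*$, the Robbins--Monro algorithm has error of
order $1/t$ \cite{Lim}. Probabilistic bisection \cite{Ho,BZ,WFH} and
bisection with backtracking \cite{FRPU,KK} have geometrically small error
when a bound on the error probability is known. Without such a bound, the
procedure of \cite{YBR} has error $\exp(-\sqrt t)$, up to logarithmic
factors in the exponent. In several dimensions, geometrically decaying
deterministic step sizes give nearly linear convergence, with a
prescribed probability, for sharp minima \cite{DDC} and for regression
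with corrupted responses \cite{JNR}. These rates depend on the
conditioning of the problem. Corrupted regression can be solved under
very weak assumptions on the regressors if the sample is stored
\cite{DPT}. The robust search methods of \cite{PPS} maintain a density on
$\R^n$ which depends on all past answers.

In the present paper we answer both questions. For additive noise with
positive density and finite variance, we show that every multiplicative
rule with finite memory, subject to the growth bounds A2 below, has a
positive resolution $\delta$. If $|\varphi|\le\delta$ near $x_*$, then
the algorithm a.s.\ does not converge to $x_*$, apart from a countable
set of exceptions for degenerate rules (Theorem 1). So the loss of
precision found in \cite{PC} is common to the whole class.

If the signal does not fade at $x_*$, and a lower bound for it is known,
the picture changes. The rule (\ref{pc}) itself, applied to the signs of
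the measurements with suitable $u$ and $d$, converges geometrically to
the only jump of a monotone function (Theorem 2). In $\R^n$ we give a
matrix rule which tolerates wrongly oriented measurements at any known
rate below $1/2$. Its geometric rate depends only on this noise level and
on $n$ (Theorem 3). To our knowledge, no method with one measurement and
$O(n^2)$ operations per step was known to do this. A scalar version has a
dimension-free geometric rate at sharp zeros (Theorem 4).

The matrix rule combines known ideas: Shor's space dilation \cite{Sh},
rescaling when a first-order method makes no progress \cite{DV}, control
of the step size by the length of the recent path \cite{HO}, and recovery
from errors by backtracking \cite{FRPU}. The results are stated in
section 2 and proved in sections 3--5.

\section{Definition of the algorithms and statement of the main results}

Throughout, the initial data are deterministic, $\F_t$ is the
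$\sigma$-algebra of the history up to time $t$, and
$\E_t=\E[\,\cdot\,|\F_t]$.

A \textit{multiplicative algorithm} in $\R^n$ keeps a point $x_t$, step
sizes $\gamma_t^i\in(0,\mstep]$ for the coordinates $i=1,\ldots,n$, and a
memory state $s_t$ in a standard Borel space $\Mem$. They are updated by
\begin{equation}\label{gen}
\begin{array}{l}
x^i_t=x^i_{t-1}-\gamma^i_{t-1}\,G^i(s_{t-1},y_t),\\[1mm]
\gamma^i_t=\min\{\gamma^i_{t-1}\,F^i(s_{t-1},y_t),\ \mstep\},\\[1mm]
s_t=\Phi(s_{t-1},y_t).
\end{array}
\end{equation}
Here $F^i>0$, $G^i$ and $\Phi$ are measurable. The cap $\mstep$ may be
absent, which we write as $\mstep=\infty$. A common step size corresponds
to equal $F^i$ and equal $\gamma_0^i$. The negative result uses the
following assumptions.

\begin{description}
\item[A1] $y_t=\varphi(x_{t-1})+\xi_t$, where $\varphi:\R^n\to\R^n$ is a
Borel function and $\xi_t$ is independent of $\F_{t-1}$. All $\xi_t$ have
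the same law $\nu$, with everywhere positive density and finite second
moment.

\item[A2] $|\ln F^i(s,y)|\le C_0$ and $|G^i(s,y)|\le C_0(1+|y|)$ for some
constant $C_0$.

\item[A3] (Finite memory.) Let $P$ be the transition kernel of $s_t$
under pure noise, $y_t=\xi_t$. There is a law $\pi$ such that
$\frac1K\sum_{t=0}^{K-1}P^t(s,\cdot)\to\pi$ in total variation as
$K\to\infty$, uniformly in $s\in\Mem$.
\end{description}

\begin{remark}
A3 holds if $s_t$ consists of a fixed number of latest measurements. It
also holds if $\Mem$ is finite and some state can be reached from all
states. Thus A2 and A3 cover the algorithm (\ref{rm}), (\ref{pc}), the
basic updates of \cite{SA,RB} without clamping of the step size, and the
rule of \cite{Ba} with factor $1+\beta\cos\angle(y_{t-1},y_t)$,
$0<\beta<1$.
\end{remark}

Call the coordinate $i$ \textit{degenerate} if there is a measurable
function $\chi:\Mem\to\R$ such that
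\begin{equation}\label{deg}
G^i(s,y)=\chi(s)-F^i(s,y)\,\chi(\Phi(s,y))
\quad\textrm{for }(\pi\times\nu)\textrm{-almost all }(s,y).
\end{equation}
This identity says that, as long as the cap does not act,
$x^i_t-\gamma^i_t\chi(s_t)$ is constant. Such an algorithm only moves
around a fixed center. The algorithm (\ref{rm}), (\ref{pc}) is not
degenerate: for it $G=y$, while the right-hand side of (\ref{deg}) takes
finitely many values.

Where $\varphi$ is small, $\ln\gamma^i_t$ behaves like a random walk. If
its drift is positive, the step size does not tend to zero. If the drift
is negative, the algorithm stops too early. If the drift is zero, one
might hope that a weak signal tips the balance. This does not happen,
because upward excursions of the step size destroy the precision gained
before them.

\begin{theorem}
Let A1--A3 hold. There exist $\delta>0$, depending only on the rule and
on $\nu$, and an at most countable set $\Exc\subset\R^n$, depending also
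on the initial data but not on $\varphi$, with the following property. If
$x_*\notin\Exc$ and $|\varphi|\le\delta$ in a neighborhood of $x_*$, then
$$
\P(x_t\to x_*)=0.
$$
The set $\Exc$ is empty unless all coordinates are degenerate.
\end{theorem}

We turn to signals that do not fade. Each of the positive results uses
one of the following assumptions, with a known $\epsilon\in(0,1]$, in
place of A1.

\begin{description}
\item[A4] $n=1$, $y_t\in\{-1,1\}$ and $\E_{t-1}y_t=m(x_{t-1})$. The
function $m:\R\to[-1,1]$ is nondecreasing and is continuous except at
$x_*$. Moreover, $m\le-\epsilon$ to the left of $x_*$ and $m\ge\epsilon$
to the right of it.

\item[A5] $y_t\in\R^n\setminus\{0\}$. Conditionally on $\F_{t-1}$ and on
the line $\R y_t$, the probability that
$\langle y_t,x_{t-1}-x_*\rangle<0$ is at most $(1-\epsilon)/2$.

\item[A6] For a known $M>0$, one has $\E_{t-1}|y_t|^2\le M^2$ and
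$\langle\E_{t-1}y_t,\,x_{t-1}-x_*\rangle\ge2\epsilon M|x_{t-1}-x_*|$.
\end{description}

\begin{remark}
A4 holds for the signs of the measurements in A1, if $\nu$ has median
zero and $\varphi$ is nondecreasing with a single jump, from a negative
to a positive value. In A5, the lines and the error probabilities may
depend on the past in any way, so repeating a measurement need not
reproduce its line.
\end{remark}

\begin{theorem}
Let A4 hold and put $c=10^{-5}$. Suppose that
$$
0<u-d\le c\,\epsilon^2,\qquad |u+d-2|\le c\,\epsilon^2(u-d).
$$
Then, for any initial data and any $\mstep\le\infty$, the algorithm
(\ref{rm}), (\ref{pc}) a.s.\ satisfies
$$
\limsup_{t\to\infty}\frac1t\ln\big(|x_t-x_*|+\gamma_t\big)
\le-c\,(u-d)\,\epsilon^4 .
$$
\end{theorem}

The admissible pairs $(u,d)$ include pairs with $ud<1$, with $ud=1$ and
with $ud>1$.

Now we define the matrix algorithm. Fix a positive integer $\ell$ and put
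$$
N=\ell^2,\qquad \alpha=\frac{\epsilon}{100\,\ell},\qquad
\Gamma_0=\gamma_0I,
$$
where $\gamma_0>0$ and $I$ is the identity matrix. Given the measurement
$y_t$ made at $x_{t-1}$, set
\begin{equation}\label{vq}
v_t=\frac{\Gamma_{t-1}^Ty_t}{|\Gamma_{t-1}^Ty_t|},\qquad Q_t=v_tv_t^T,
\end{equation}
\begin{equation}\label{move}
\tilde\Gamma_t=\Gamma_{t-1}(I+\alpha Q_t)^{-1},\qquad
x_t=x_{t-1}-\tilde\Gamma_tv_t .
\end{equation}
The steps are grouped into consecutive \textit{series}. A series ends as
soon as the sum of its vectors $v_t$ has norm at least $20\ell$, or it
contains $N$ steps. Then
\begin{equation}\label{up}
\Gamma_t=\left\{
\begin{array}{ll}
14\,\tilde\Gamma_t&\textrm{ if a series ends at time }t,\\
\tilde\Gamma_t&\textrm{ otherwise.}
\end{array}\right.
\end{equation}
So every measurement slightly decreases the step size in its own
direction. When the measurements agree, the series are short and the step
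size grows in all directions. A step takes $O(n^2)$ operations. In the
\textit{scalar version} of the algorithm, (\ref{vq}) is replaced by
\begin{equation}\label{vs}
v_t=\frac{y_t}{\max\{M,\,\epsilon|y_t|\}},\qquad Q_t=I .
\end{equation}

Put $w_j=|\Gamma_{j-1}^Ty_j|/|y_j|$. Let $j$ be the first index in
$\{1,\ldots,t\}$ that minimizes $w_j$, and set $\hat x_t=x_{j-1}$,
$\hat y_t=y_j$. Denote also
$$
r_t=200\,\ell\,\gamma_0\,e^{-t/N},\qquad
q_t=3\Big(1+\frac{|x_0-x_*|}{\gamma_0}\Big)e^{-t/N}.
$$

\begin{theorem}
Let A5 hold, and consider the algorithm (\ref{vq}), (\ref{move}),
(\ref{up}) with $\ell=\lceil10^4n/\epsilon\rceil$. Let $t\ge1$.

(a) With probability at least $1-q_t$, one has
$|\langle\hat y_t,\hat x_t-x_*\rangle|\le r_t|\hat y_t|$. If $x_*$
minimizes a convex function $f:\R^n\to\R$, and each line $\R y_j$
contains a subgradient of $f$ at $x_{j-1}$, this implies
$$
f(\hat x_t)\le\max_{|x-x_*|\le r_t}f(x).
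$$

(b) Suppose that each line $\R y_j$ is independent of $\F_{j-1}$ and is
distributed as $\R g$, where $g$ is a random unit vector. Let
$\theta\in(0,1]$ be such that
$\P(|\langle g,e\rangle|<\theta)\le1/(8n)$ for all unit vectors $e$. Then
$|x_t-x_*|\le r_t/\theta$ with probability at least $1-q_t$.
\end{theorem}

\begin{theorem}
Let A6 hold, and consider the algorithm (\ref{move}), (\ref{up}),
(\ref{vs}) with $\ell=\lceil10^4/\epsilon\rceil$. Then for every $t\ge1$
one has $|x_t-x_*|\le r_t$ with probability at least $1-q_t$.
\end{theorem}

Since $\sum q_t<\infty$, all these bounds a.s.\ hold for all large $t$. A
convex function is locally Lipschitz, so in Theorem 3\,(a) one gets
$f(\hat x_t)-f(x_*)=O(e^{-t/N})$ a.s. The exponent $1/N$ is of order
$\epsilon^2/n^2$ and does not depend on $f$.

\begin{remark}
Let the regressors $a_t\in\R^n$ be identically distributed and
independent of the past. Given $a_t$ and the past, let the response $b_t$
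equal $\langle a_t,x_*\rangle$ with probability at least
$(1+\epsilon)/2$, and be arbitrary otherwise. Then
$y_t=\sign(\langle a_t,x_{t-1}\rangle-b_t)\,a_t$, with $\sign0=1$,
satisfies A5 provided $a_t\ne0$. If the law of $a_t$ gives no mass to
hyperplanes, a suitable $\theta$ exists by compactness of the sphere, and
Theorem 3\,(b) applies. This law affects only the constant $1/\theta$.
\end{remark}

\begin{remark}
In the setting of Theorem 3\,(b), no procedure can guarantee an exponent
greater than $\epsilon^2/n$. Indeed, let $x_*$ be uniform in a unit cube,
and let the orientations be wrong independently with probability
$(1-\epsilon)/2$. By the law of large numbers, the likelihood ratio of
$t$ measurements with respect to purely random orientations is at most
$e^{\epsilon^2t+o(t)}$, with probability tending to $1$. Under purely
random orientations, any estimate is within $r$ of $x_*$ with probability
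at most $(2r)^n$. So the exponent of Theorem 3 has the optimal order in
$\epsilon$, and is within a factor $O(n)$ of the best one.
\end{remark}

In dimension one the results combine into a dichotomy.
\vspace{2mm}

\textbf{Corollary} \textit{Let A1 hold with $n=1$ and
$\varphi(x)=\varphi_0(x-x_*)$, where $\varphi_0$ is nondecreasing and
$x\varphi_0(x)>0$ for $x\ne0$.\\
(a) If $\varphi_0$ is continuous at $0$, then every algorithm (\ref{gen})
satisfying A2 and A3 has $\P(x_t\to x_*)=0$ for all but countably many
$x_*$.\\
(b) If $\varphi_0$ is discontinuous at $0$, then there is an algorithm
(\ref{gen}) satisfying A2 and A3 which, for every $x_*$, a.s.\ converges
to $x_*$ at a geometric rate.}

\begin{remark}
By Theorem 1, no single algorithm of this class handles jumps of all
sizes. Theorem 1 concerns convergence of trajectories. It makes no claim
about convergence in probability, averaged iterates, matrix step sizes,
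or memory that violates A3, such as an unbounded momentum. The numerical
constants in Theorems 2--4 are not optimized. We do not know whether the
exponent in Theorem 3 can be raised to order $\epsilon^2/n$ with $O(n^2)$
operations per step.
\end{remark}

\section{Proof of Theorem 1}

The theorem will be assembled from five lemmas. The limit theorems for
martingales used below can be found in \cite{HH}.

Fix a coordinate and omit its index. Thus $x_t$, $x_*$ and $\gamma_t$ are
now numbers, while $y_t$ is still a vector. Put
$z_t=(x_t-x_*)/\gamma_t$. The symbols $\P^0$ and $\E^0$ refer to pure
noise and $\mstep=\infty$. In that case $(s_t,z_t)$ is a Markov chain,
with
\begin{equation}\label{z}
z_t=\frac{z_{t-1}-G(s_{t-1},y_t)}{F(s_{t-1},y_t)} .
\end{equation}
By A3, $\pi$ is the only invariant law of $P$.

Call the process \textit{$\delta$-biased} if $y_t=b_t+\xi_t$, where $b_t$
is $\F_{t-1}$-measurable and $|b_t|\le\delta\le1$. Given the history up
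to a finite stopping time, the law of the next $K$ measurements has two
properties.

(i) It is absolutely continuous with respect to $\nu^K$, because the
density of $\nu$ is positive. This needs no bound on $b_t$.

(ii) Its total variation distance from $\nu^K$ is at most
$K\sup_{|b|\le\delta}\|\nu(\cdot-b)-\nu\|$. For fixed $K$ this tends to
zero with $\delta$, since translation is continuous in $L^1$.

The words ``for small $\delta$'' will always refer to a threshold that
does not depend on $x_*$, on $\{b_t\}$ or on the initial data.

\begin{lemma}
Let $U\subset\Mem\times\R^n$ be measurable. For small $\delta$, a
$\delta$-biased process a.s.\ has the following properties.

(a) If $(\pi\times\nu)(U)>0$, then $(s_{t-1},y_t)\in U$ infinitely often.

(b) If $(\pi\times\nu)(U)=0$, then $(s_{t-1},y_t)\in U$ only finitely
often.

(c) If $G$ is not $(\pi\times\nu)$-a.e.\ zero and $x_t$ converges, then
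$\gamma_t\to0$.
\end{lemma}

\textit{Proof.} Let $(\pi\times\nu)(U)=p>0$. By A3 there is $K$ such
that, from any state, the $\P^0$-probability of visiting $U$ within $K$
steps is at least $p/2$. By (ii), for small $\delta$ the corresponding
conditional probability for the biased process is at least $p/4$. This
gives (a).

For (b), let $\Mem_0$ be the set of states from which $U$ is
$\P^0$-a.s.\ never visited. By stationarity, $\pi(\Mem_0)=1$. By (a) the
process reaches $\Mem_0$, and by (i) it does not visit $U$ afterwards.

For (c), choose $c>0$ such that $U=\{|G|\ge c\}$ has positive measure.
Note that $\gamma_{t+1}\ge e^{-C_0}\gamma_t$. Hence, whenever
$\gamma_t\ge a$, a move of length at least $ace^{-C_0K}$ occurs within
$K$ steps with conditional probability at least $p/4$. Apply the
conditional Borel--Cantelli lemma along each residue class modulo $K$. It
shows that $x_t$ diverges a.s.\ on $\{\limsup\gamma_t>a\}$, for each
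$a>0$. \hfill$\Box$
\vspace{2mm}

Denote $D=\int\ln F\,d(\pi\times\nu)$.

\begin{lemma}
There is a bounded function $\psi$ such that $\ln\gamma_t+\psi(s_t)-Dt$
is a $\P^0$-martingale with bounded increments. Let
$$
\sigma^2=\int\big(\ln F(s,y)-D+\psi(\Phi(s,y))-\psi(s)\big)^2
\,\pi(ds)\,\nu(dy).
$$
Under $\P^0$, the variables $(\ln(\gamma_t/\gamma_0)-Dt)/\sqrt t$
converge in law to the normal law with mean $0$ and variance $\sigma^2$,
uniformly in $s_0$.
\end{lemma}

\textit{Proof.} Consider the space of bounded measurable functions with
zero $\pi$-mean. For large $K$, the operator $A_K=\frac1K\sum_{t<K}P^t$
has norm at most $1/2$ on this space, so $I-A_K$ is invertible. Since
$I-A_K$ is the product of $I-P$ and a polynomial in $P$, the operator
$I-P$ is invertible too. Let $\psi$ solve
$\psi-P\psi=\int\ln F(\cdot,y)\,\nu(dy)-D$. This gives the martingale.

The conditional variance of its increment is a bounded function of
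$s_{t-1}$ with $\pi$-mean $\sigma^2$. Solving the same equation for this
function, we see that its time averages tend to $\sigma^2$ in mean
square, uniformly in $s_0$. It remains to apply the central limit theorem
for martingale arrays along an arbitrary sequence of initial states.
\hfill$\Box$
\vspace{2mm}

The next lemma adapts the known fact that a non-contracting random affine
recursion has no stationary law, except in degenerate cases
\cite{BP,BBE}.

\begin{lemma}
Let the coordinate be nondegenerate, and let either $D<0$, or $D=0$ and
$\sigma>0$. For every $R$ there exists $K$ such that, for each initial
pair $(s_0,z_0)$,
$$
\P^0(|z_t|>R)\ge3/4\quad\textrm{for some }t\in\{1,\ldots,K\}.
$$
\end{lemma}

\textit{Proof.} Suppose the contrary. Then for each $K$ there is an
initial pair such that the average $\mu_K$ of the laws of $(s_t,z_t)$,
$1\le t\le K$, gives mass at least $1/4$ to $\{|z|\le R\}$. By A3, the
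first marginals of $\mu_K$ tend to $\pi$ in total variation.

We use compactness of Young measures \cite{Va}. It states that a sequence
of probability measures on $\Mem\times[-\infty,\infty]$ with first
marginal $\pi$ has a subsequence converging to a probability measure on
all bounded measurable test functions that are continuous in the second
variable. Replacing the first marginal of $\mu_K$ by $\pi$ changes
$\mu_K$ by $o(1)$ in total variation. So $\mu_K$ has such a subsequential
limit $\mu$.

By (\ref{z}) and dominated convergence, the transition operator $T$ of
the chain preserves this class of test functions. Also
$|\mu_K(Th-h)|\le2\sup|h|/K$. Hence $\mu$ is invariant. The set where $z$
is finite has $\mu$-measure at least $1/4$, and both this set and its
complement are invariant. Restricting $\mu$ to it and normalizing, we get
an invariant law $\mu'$ on $\Mem\times\R$. Its first marginal is $\pi$.

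Draw $s_0$ from $\pi$. Given $s_0$, draw $z_0$ and $z_0'$ independently
from the conditional law determined by $\mu'$, and run (\ref{z}) from
both points with the same noise. Then
$z_t-z_t'=(z_0-z_0')\gamma_0/\gamma_t$. By Lemma 2, for every $a>0$ and
every $s_0$ one has $\liminf_t\P^0(\gamma_0/\gamma_t>a)\ge1/2$. So, by
Fatou's lemma and stationarity, for every $L$
$$
\tfrac12\,\P^0(z_0\ne z_0')\le\liminf_t\P^0(|z_t-z_t'|>2L)
\le2\mu'(|z|>L).
$$
Letting $L\to\infty$, we get $z_0=z_0'$ a.s. Thus $\mu'$ is carried by
the graph of a measurable function $z=\chi(s)$. Invariance of $\mu'$ and
(\ref{z}) now give (\ref{deg}), a contradiction. \hfill$\Box$

\begin{lemma}
Let the coordinate be nondegenerate, $\mstep=\infty$ and $D\ne0$. For
small $\delta$, a $\delta$-biased process satisfies
$\P(|x_t-x_*|+\gamma_t\to0)=0$.
\end{lemma}

\textit{Proof.} Let $D>0$. By Lemma 2 and (ii), there is $K$ such that
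$\E_t\ln(\gamma_{t+K}/\gamma_t)\ge1$ for small $\delta$. These increments
are bounded, so $\gamma_t\to\infty$ by the strong law for martingales.

Let $D<0$. In the same way, $\E_t\ln(\gamma_{t+K}/\gamma_t)\le-1$. By
boundedness of the increments, there is $\kappa\in(0,1)$ with
$\E_t(\gamma_{t+K}/\gamma_t)^\kappa\le1-\kappa/2$. Using A2 and
subadditivity of $a\mapsto a^\kappa$, we obtain
$$
\E_t\Big(\sum_{j>t}|x_j-x_{j-1}|\Big)^\kappa\le C\gamma_t^\kappa ,
$$
with one constant $C$ for all small $\delta$. Choose $R$ with
$R^\kappa\ge2C$. If $|z_t|>R$, then with conditional probability at least
$1/2$ the remaining path is too short to approach $x_*$.

By Lemma 3 and (ii), for small $\delta$ the process reaches $\{|z|>R\}$
from any state with probability at least $1/2$. Therefore
$\P(x_j\to x_*\,|\,\F_t)\le3/4$ for all $t$. L\'evy's zero--one law gives
$\P(x_j\to x_*)=0$. \hfill$\Box$

\begin{lemma}
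The conclusion of Lemma 4 also holds for a nondegenerate coordinate with
$\mstep=\infty$, $D=0$ and $\sigma>0$.
\end{lemma}

\textit{Proof.} Put
$$
\rho_t=\ln(|x_t-x_*|+\gamma_t),\qquad \omega_t=\frac1{1+|z_t|},
$$
so that $\rho_t=\ln\gamma_t-\ln\omega_t$. We have to exclude
$\rho_t\to-\infty$. We shall find a constant $A$ such that
$V=\rho+A\omega$ has positive drift over suitable blocks of steps.

Consider a block of $k$ steps. Unprimed letters denote the values at its
start and primed letters those at its end. Expectations are conditional
on the history before the block. Let $\Xi=e^{C_0k}(1+\sum|G|)$, the sum
being taken over the block. By A1 and A2, $\E\,\Xi^2$ is bounded by a
constant depending on $k$, uniformly in $\delta\le1$. One has
\begin{equation}\label{block}
|e^{\rho'-\rho}-1|\le\omega\Xi,\qquad
e^{\rho'-\rho}\ge\omega/\Xi,\qquad
\omega'=\omega\,\frac{\gamma'}{\gamma}\,e^{\rho-\rho'} .
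\end{equation}
If $\omega\Xi\le1/2$, then $|\rho'-\rho|\le2\omega\Xi\le1$ and
$\omega'\le2\omega\Xi$. If $\omega\Xi>1/2$, then
$|\rho'-\rho|\le\ln(2\Xi^2)$ and $\omega'\le1<2\omega\Xi$. In both cases
$|\rho'-\rho|+|\rho'-\rho|^2+\omega'$ is at most an absolute constant
times $\omega\Xi^2$. Hence
\begin{equation}\label{mom}
\E\big[|\rho'-\rho|+|\rho'-\rho|^2+\omega'\big]\le C(k)\,\omega .
\end{equation}

By Lemma 2, fix $K$ such that $\P^0(\gamma_K/\gamma_0\ge20)\ge0.4$ for
all initial states. Fix $\bar\omega\in(0,1)$ such that
$\P(\Xi>1/\bar\omega)\le0.1$ for blocks of length $K$. Put $A=C(K)+1$. We
distinguish two cases.

\textit{Case $\omega<\bar\omega$.} Take a block of length $K$. By (ii),
for small $\delta$ one has $\P(\gamma'/\gamma\ge20)\ge0.3$. So with
probability at least $0.2$ both $\gamma'/\gamma\ge20$ and
$\omega\Xi\le1$, and then $\omega'\ge10\,\omega$ by (\ref{block}). Thus
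$\E\omega'\ge2\omega$, and (\ref{mom}) gives
$\E(V'-V)\ge-C(K)\omega+A\omega=\omega$.

\textit{Case $\omega\ge\bar\omega$.} Fix $R$ such that
$$
\tfrac12\ln(1+R)+\ln\bar\omega-2\sup|\psi|-1\ge A+1 .
$$
As the length of the block take the least $t$ provided by Lemma 3 for the
current pair $(s,z)$; it is bounded by a constant. By Lemmas 2 and 3 and
by (ii), for small $\delta$
$$
\E\ln(\gamma'/\gamma)\ge-2\sup|\psi|-1,\qquad \P(|z'|>R)\ge1/2 .
$$
Since $\rho'-\rho=\ln(\gamma'/\gamma)+\ln(1+|z'|)+\ln\omega$, we get
$\E(\rho'-\rho)\ge A+1$. Hence $\E(V'-V)\ge1\ge\omega$.

Divide time into blocks by these two prescriptions. Over each block, the
increment of $V$ has conditional mean at least $\omega$. By (\ref{mom}),
its conditional second moment is at most $C\omega$. If the sum of the
values $\omega$ over all blocks is finite, the martingale part of $V$
converges. If the sum is infinite, the martingale part is negligible
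compared with its partial sums. In both cases $V$ is a.s.\ bounded below
along the ends of the blocks. The same is then true of $\rho\ge V-A$.
\hfill$\Box$
\vspace{2mm}

We can now prove the theorem. Take $\delta$ small enough for the finitely
many applications of the lemmas made below. Let $\Omega_*$ be the event
that the whole vector of iterates converges to the given point.

For each $t_0$, consider the process that agrees with the given one up to
time $t_0$, and afterwards uses $\varphi\cdot\I(|\varphi|\le\delta)$ in
place of $\varphi$. It is $\delta$-biased after $t_0$. On $\Omega_*$ the
given trajectory coincides with one of these countably many processes, so
the conclusions of Lemma 1 hold a.s.\ on $\Omega_*$. If moreover
$\gamma_t\to0$, the cap eventually stops acting in the chosen coordinate.
Removing it after $t_0$, we may apply Lemmas 4 and 5 in the same way.

Suppose that some coordinate is nondegenerate, and choose it. Then $G$ is
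not a.e.\ zero, since otherwise (\ref{deg}) holds with $\chi=0$. By Lemma
1\,(c), $\gamma_t\to0$ a.s.\ on $\Omega_*$. If $D\ne0$ or $\sigma>0$,
Lemmas 4 and 5 give $\P(\Omega_*)=0$. If $D=\sigma=0$, then
$\ln F=\psi(s)-\psi(\Phi(s,y))$ a.e. By Lemma 1\,(b), the sequence
$\ln\gamma_t+\psi(s_t)$ is then eventually constant a.s.\ on $\Omega_*$.
As $\psi$ is bounded, this is incompatible with $\gamma_t\to0$, and again
$\P(\Omega_*)=0$.

Suppose now that all coordinates are degenerate. Choose any of them and
put $c_t=x_t-\gamma_t\chi(s_t)$, taking $\chi=0$ if $G=0$ a.e. We claim
that a.s.\ on $\Omega_*$ one has $c_t=x_*$ for all large $t$. If $G=0$
a.e., this follows from Lemma 1\,(b). Otherwise $\gamma_t\to0$, so $c_t$
is eventually constant by (\ref{deg}) and Lemma 1\,(b). By Lemma 1\,(a),
$\chi(s_t)$ has a bounded subsequence, so the constant equals $x_*$.

The variable $c_t$ is a function of $y_1,\ldots,y_t$ that does not depend
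on $\varphi$. If $\P(\Omega_*)>0$, then by (i) the number $x_*$ is, for
some $t$, an atom of the law of this function under $\nu^t$. There are at
most countably many such atoms. Let $\Exc$ be the product, over all
coordinates, of these sets of atoms. This completes the proof of Theorem
1.

\section{Proof of Theorem 2}

Assume that $x_*=0$, and consider $t\ge2$. Put $\lambda=(u-d)/2$ and
$\beta=(u+d)/2-1$. Apart from the cap, the factor in (\ref{pc}) equals
$1+\beta+\lambda y_{t-1}y_t$. By hypothesis,
\begin{equation}\label{par}
|\beta|+2\lambda^2\le2c\,\epsilon^2\lambda,\qquad
|\gamma_{t+1}-\gamma_t|\le2\lambda\gamma_t\le c\,\gamma_t .
\end{equation}
The function $f(x)=\int_0^xm$ is nonnegative, convex and $1$-Lipschitz.
Denote
$$
\bar x_t=x_t+\gamma_ty_t,\qquad
\Delta_t=f(\bar x_t)-f(x_t)-\gamma_ty_t\,m(x_t)
=\int_{x_t}^{\bar x_t}\big(m(w)-m(x_t)\big)\,dw .
$$
Then $0\le\Delta_t\le2\gamma_t$ and
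$|\bar x_{t+1}-x_t|\le2\lambda\gamma_t$.

\begin{lemma}
If $|x_t|<\gamma_t$, then
$\E_t\sum_{j=1}^4\Delta_{t+j}\ge\epsilon\gamma_t/64$.
\end{lemma}

\textit{Proof.} Define the side of a point $x$ to be $1$ if $m(x)\ge0$,
and $-1$ otherwise. With conditional probability at least $1/16$, each of
the next four measurements equals the side of the point where it is made.
Suppose that this happens. By (\ref{par}), all step sizes involved differ
from $\gamma_t$ by less than $1\%$.

Call the move from $x_{j-1}$ to $x_j$ a long crossing if it changes the
side and $|x_{j-1}|\ge\gamma_t/3$. For such a move, $\bar x_j$ has the
sign of $x_{j-1}$ and $|\bar x_j|\ge\gamma_t/4$, so that
$\Delta_j\ge\epsilon\gamma_t/4$. It suffices to find a long crossing
among the four moves.

Let $x_t$ have side $1$; the other case is symmetric. Then $x_{t+1}<0$.
If $x_t\ge\gamma_t/3$, the first move is a long crossing. Otherwise
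$x_{t+1}\le-2\gamma_t/3$, and the second move is a long crossing unless
$x_{t+2}$ has side $-1$. In that last case
$-0.01\gamma_t\le x_{t+2}\le0$, $y_{t+1}=1$ and $y_{t+2}=y_{t+3}=-1$. So
$\gamma_{t+2}=d\gamma_{t+1}<\mstep$ and $\gamma_{t+3}>\gamma_{t+2}$.
Hence $x_{t+3}=x_{t+2}+\gamma_{t+2}\ge\gamma_t/3$ and
$x_{t+4}=x_{t+3}-\gamma_{t+3}<0$. The fourth move is a long crossing.
\hfill$\Box$

\begin{lemma}
There is an adapted sequence $V_t$ such that
$$
\frac{\gamma_t}2+\frac{\lambda\epsilon}{512}|x_t|\le V_t
\le\frac{3\gamma_t+|x_t|}2,\qquad
\E_tV_{t+1}\le V_t-\frac{\lambda\epsilon^2}{1000}\,\gamma_t .
$$
\end{lemma}

\textit{Proof.} Put $W_t=\gamma_t+\lambda f(\bar x_t)$. One has
$\E_t\gamma_{t+1}\le\gamma_t(1+\beta+\lambda y_tm(x_t))$ and
$f(\bar x_{t+1})\le f(x_t)+2\lambda\gamma_t$. Therefore
$$
\E_tW_{t+1}\le W_t-\lambda\Delta_t+(|\beta|+2\lambda^2)\gamma_t .
$$
Next, put $H_t=\E_t\sum_{j=0}^3(1-j/4)\Delta_{t+j}$. Then
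$0\le H_t\le6\gamma_t$, and by Lemma 6
$$
\E_tH_{t+1}-H_t=-\Delta_t+\frac14\,\E_t\sum_{j=1}^4\Delta_{t+j}
\ge-\Delta_t+\frac{\epsilon\gamma_t}{256}\,\I(|x_t|<\gamma_t).
$$
Finally, A4 gives
$$
\E_t|x_{t+1}|\le|x_t|-\epsilon\gamma_t+2\gamma_t\,\I(|x_t|<\gamma_t).
$$
Set $V_t=W_t-\lambda H_t+\lambda\epsilon|x_t|/512$. When the three
inequalities are combined, the terms with $\Delta_t$ and the terms with
the indicator cancel, and (\ref{par}) gives the stated drift. The bounds
on $V_t$ follow from $0\le f(\bar x_t)\le|x_t|+\gamma_t$. \hfill$\Box$
\vspace{2mm}

We now prove the theorem. By Lemma 7, $\sum\gamma_t<\infty$ a.s. So the
cap eventually stops acting, and from then on
$$
2\ln(\gamma_t/\gamma_{t-1})=\ln(ud)+y_{t-1}y_t\ln(u/d).
$$
The hypotheses give $|\ln(ud)|\le8c\epsilon^2\lambda$ and
$\ln(u/d)\ge\lambda$. Since $\gamma_t\to0$, it follows that
\begin{equation}\label{agree}
\limsup_{t\to\infty}\frac1t\sum_{j\le t}y_{j+1}y_{j+2}\le\epsilon^2/4 .
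\end{equation}

On each open half-line, the function $m$ is bounded, monotone and
continuous, hence uniformly continuous. So, if $|x_j|>\gamma_j$, then
$\E_j[y_{j+1}y_{j+2}]=\E_j[y_{j+1}m(x_{j+1})]=m(x_j)^2+o(1)$ as
$j\to\infty$. Thus for all $j$
$$
\E_j[y_{j+1}y_{j+2}]\ge\epsilon^2-2\,\I(|x_j|\le\gamma_j)-o(1).
$$
Apply the strong law for bounded martingale differences to even and to
odd $j$, and compare with (\ref{agree}). We find that the times $j$ with
$|x_j|\le\gamma_j$ a.s.\ have lower density at least $3\epsilon^2/8$.

At these times $V_j\le2\gamma_j$, so Lemma 7 and Jensen's inequality give
$\E_j\ln(V_{j+1}/V_j)\le-\lambda\epsilon^2/2000$. At all other times this
expectation is nonpositive. The increments of $\ln V_t$ are bounded,
because $V_t$ is comparable to $|x_t|+\gamma_t$. Hence a.s.
$$
\limsup_{t\to\infty}\frac1t\ln V_t\le-\frac{3\lambda\epsilon^4}{16000}
\le-c\,(u-d)\,\epsilon^4 ,
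$$
and Theorem 2 follows.

\section{Proof of Theorems 3 and 4 and of the Corollary}

The matrix and the scalar versions are treated together. Put
$z_t=\Gamma_t^{-1}(x_t-x_*)$. By (\ref{move}) and (\ref{up}),
\begin{equation}\label{zz}
z_t=z_{t-1}+\alpha Q_tz_{t-1}-v_t ,
\end{equation}
except that the result is divided by $14$ at the end of a series. In both
versions
\begin{equation}\label{hyp}
|v_t|\le5\ell,\qquad \E_{t-1}|v_t|^2\le1,\qquad
\E_{t-1}\langle v_t,z_{t-1}\rangle\ge\epsilon\,\E_{t-1}|Q_tz_{t-1}| .
\end{equation}
Only the last inequality needs a comment. In the matrix version,
$$
\langle v_t,z_{t-1}\rangle
=\langle y_t,x_{t-1}-x_*\rangle/|\Gamma_{t-1}^Ty_t| .
$$
The absolute value of this number equals $|Q_tz_{t-1}|$ and is determined
by $\F_{t-1}$ and the line $\R y_t$. By A5, given these data, the number
is negative with probability at most $(1-\epsilon)/2$. In the scalar
version,
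$$
|y_t/M-v_t|=(|y_t|/M-1/\epsilon)^+\le\epsilon|y_t|^2/M^2,
$$
so A6 gives $\E_{t-1}\langle v_t,z_{t-1}\rangle\ge\epsilon|z_{t-1}|$.

The next lemma is the main step. It holds however far $x_*$ is from the
current point.

\begin{lemma}
Let $Z$ and $Z'$ be the values of $|z_t|/\ell$ at the start of a series
and at the start of the next one. Let $Z^*$ be the largest value of
$|z_t|/\ell$ during the series, and let $\zeta$ be the indicator that the
series has fewer than $N$ steps. Conditionally on the history before the
series,
$$
\E\zeta\le\frac{2Z+1}{20},\qquad
\E Z'\le\frac Z4+0.073,\qquad
\E Z^*\le\frac{3Z}2+25.01 .
$$
\end{lemma}

\textit{Proof.} Number the steps of the series by $1,\ldots,\tau$, and
let $z_\tau$ denote the value before the division by $14$. Put
$$
p_j=v_1+\cdots+v_j,\qquad S=\sum_{j=1}^\tau|Q_jz_{j-1}|,\qquad
J_j=\langle p_j,z_j\rangle+\tfrac12|p_j|^2 .
$$
For $j\le\tau$ one has $|p_j|\le25\ell$, hence
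$\alpha|p_j|\le\epsilon/4$. From (\ref{zz}),
$$
J_j-J_{j-1}=\langle v_j,z_{j-1}\rangle
+\alpha\langle p_j,Q_jz_{j-1}\rangle-\tfrac12|v_j|^2 .
$$
Since $J_0=0$ and $\tau\le\ell^2$ is a stopping time, (\ref{hyp}) gives
$\E J_\tau\ge\frac34\epsilon\,\E S-\frac12\ell^2$. On the other hand,
\begin{equation}\label{sum}
z_j=z_0-p_j+\alpha\sum_{i=1}^jQ_iz_{i-1},
\end{equation}
so $J_\tau\le|z_0||p_\tau|-\frac12|p_\tau|^2+\frac14\epsilon S$. The two
estimates together yield
\begin{equation}\label{key}
\epsilon\,\E S+\E|p_\tau|^2\le2|z_0|\,\E|p_\tau|+\ell^2 .
\end{equation}

Dropping the first term of (\ref{key}) and using
$(\E|p_\tau|)^2\le\E|p_\tau|^2$, we get
$$
\E|p_\tau|\le2|z_0|+\ell .
$$
Dropping the second term and using $|p_\tau|\le25\ell$, we get
$$
\alpha\,\E S\le|z_0|/2+\ell/100 .
$$
If $\zeta=1$, then $|p_\tau|\ge20\ell$, and Markov's inequality gives the
first claim. By (\ref{sum}), $|z_j|\le|z_0|+|p_j|+\alpha S$. This gives
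the third claim, and also $\E|z_\tau|\le3.5|z_0|+1.01\ell$. Dividing by
$14\ell$, we obtain the second claim. \hfill$\Box$

\begin{lemma}
For each $t\ge1$, with probability at least $1-\frac23q_t$, fewer than
$3t/N$ series end by time $t$, and
$\max_{j\le t}|z_j|\le100\,\ell\,e^{2t/N}$.
\end{lemma}

\textit{Proof.} Let $Z_k$ be the value of $|z|/\ell$ after $k$ series,
and let $\zeta_k$ and $Z_k^*$ refer to the $k$-th series. Put
$L=1+|x_0-x_*|/\gamma_0$, so that $1+Z_0\le L$. By Lemma 8,
$$
\E\big[2^{\zeta}(1+Z'/5)\big]\le1+\E\zeta+\tfrac25\,\E Z'
\le1.08\,(1+Z/5).
$$
Iterating this inequality, we get
$\E\,2^{\zeta_1+\cdots+\zeta_k}\le1.08^kL$.

Take $k=\lceil3t/N\rceil$. If $k$ series end by time $t$, then at most
$t/N$ of them have $N$ steps, so $\zeta_1+\cdots+\zeta_k\ge k-t/N$. The
probability of this event is at most
$$
L\cdot0.54^k\,2^{t/N}\le Le^{-t/N}.
$$

Lemma 8 also gives $\E Z_j\le Z_0+0.1$, and hence $\E Z_j^*\le26L$, for
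all $j$. Since $k\le3e^{t/N}$, Markov's inequality gives
$$
\P\Big(\max_{j\le k}Z^*_j>100\,e^{2t/N}\Big)\le Le^{-t/N}.
$$
Outside these two events both assertions hold. \hfill$\Box$
\vspace{2mm}

We now prove the theorems, working on the event of Lemma 9. Write
$\Gamma_t=\gamma_0\,14^{k}B_t$, where $k$ is the number of series that
end by time $t$, and
$$
B_t=(I+\alpha Q_1)^{-1}\cdots(I+\alpha Q_t)^{-1}.
$$
Then $14^k\le e^{8t/N}$. Note also that $\ln(1+\alpha)\ge\alpha/2$ and
$\alpha N=\epsilon\ell/100$.

In Theorem 4 one has $B_t=(1+\alpha)^{-t}I$ and $\alpha N\ge100$. So
$\|\Gamma_t\|\le\gamma_0e^{-42t/N}$, and
$|x_t-x_*|\le\|\Gamma_t\|\,|z_t|\le r_t$. This proves Theorem 4.

In Theorem 3, put $h=\alpha t/n$; then $h\ge100\,t/N$. Let $\|\cdot\|_F$
denote the Frobenius norm. From (\ref{vq}) and (\ref{move}),
$$
\|\Gamma_j^{-1}\|_F^2\le\|\tilde\Gamma_j^{-1}\|_F^2
=\|\Gamma_{j-1}^{-1}\|_F^2+(2\alpha+\alpha^2)/w_j^2 .
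$$
Let $w=\min_{j\le t}w_j$. Since $\det B_t=(1+\alpha)^{-t}$, the
inequality between the arithmetic and geometric means gives
$$
\frac n{\gamma_0^2}+\frac{3nh}{w^2}\ge\|\Gamma_t^{-1}\|_F^2
\ge n\,|\det\Gamma_t|^{-2/n}\ge\frac n{\gamma_0^2}\,e^{0.84h}.
$$
Using $e^a-1\ge ae^{a/2}$ for $a\ge0$, we obtain
$w\le2\gamma_0e^{-0.21h}\le2\gamma_0e^{-21t/N}$. For every $j$ one has
$|\langle y_j,x_{j-1}-x_*\rangle|\le w_j|y_j|\,|z_{j-1}|$. Together with
Lemma 9, this gives the first assertion of (a).

For the second assertion, let $x$ be the projection of $x_*$ on the
hyperplane through $\hat x_t$ orthogonal to $\hat y_t$. Then
$|x-x_*|\le r_t$, and $f(x)\ge f(\hat x_t)$ by the subgradient
inequality.

For (b) we use the function $\Psi(B)=\E\ln|B^Tg|$, where the expectation
is taken over $g$ alone. It is familiar from Tyler's estimator of scatter
\cite{Ty}. For unit vectors $v$ and $v'$,
$$
|(I+\alpha vv^T)^{-1}v'|^2\le1-\alpha\langle v,v'\rangle^2 .
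$$
Put $C_j=\E_{j-1}Q_j$. This is the mean of $v'v'^T$ for
$v'=B_{j-1}^Tg/|B_{j-1}^Tg|$. Consequently,
$$
\Psi(B_j)\le\Psi(B_{j-1})-\frac\alpha2X_j,\qquad
X_j=v_j^TC_jv_j\in[0,1].
$$
The matrix $C_j$ is symmetric and has trace $1$, so
$\E_{j-1}X_j=\mathrm{tr}\,C_j^2\ge1/n$. Hence
$\E_{j-1}e^{-X_j}\le\exp(-(1-e^{-1})/n)$, and
$$
\P\Big(\sum_{j\le t}X_j\le\frac t{2n}\Big)\le e^{-t/(8n)}\le q_t/3 .
$$
Outside this event, $\Psi(B_t)\le-h/4$.

The singular values of $B_t$ lie in $[e^{-\alpha t},1]$. Let $e_1$ be a
unit left singular vector for the largest of them. Then
$|B_t^Tg|\ge\theta\|B_t\|$ if $|\langle g,e_1\rangle|\ge\theta$, and
$|B_t^Tg|\ge e^{-\alpha t}$ in any case. Therefore
$$
\Psi(B_t)\ge\ln(\theta\|B_t\|)-h/8 .
$$
It follows that $\|B_t\|\le\theta^{-1}e^{-h/8}$, so
$\|\Gamma_t\|\le\gamma_0\theta^{-1}e^{-4t/N}$ and
$|x_t-x_*|\le r_t/\theta$. This proves Theorem 3.

It remains to derive the Corollary. Part (a) follows from Theorem 1,
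since in that case $\varphi$ is continuous at $x_*$ and vanishes there.
In part (b), positivity of the density allows us to choose $b$ with
$$
\P(\varphi_0(0-)+\xi_1>b)<1/2<\P(\varphi_0(0+)+\xi_1>b).
$$
By monotonicity, the measurements $\sign(y_t-b)$ satisfy A5 with some
$\epsilon>0$ that does not depend on $x_*$. Apply Theorem 3\,(b) with
$n=1$ and $\theta=1$.

For $n=1$, the algorithm (\ref{vq})--(\ref{up}) has the form (\ref{gen}),
with bounded $G$ and with $F$ taking the two values $1/(1+\alpha)$ and
$14/(1+\alpha)$. Its memory consists of the number of steps and the sum
of the signs in the current series. This memory takes finitely many
values and returns to its initial value at least once in every $N$ steps.
So A2 and A3 hold, and the Corollary is proved.

\begin{thebibliography}{99}

\bibitem{BBE} M. Babillot, P. Bougerol, L. Elie, The random difference
equation $X_n=A_nX_{n-1}+B_n$ in the critical case, \textit{Ann. Probab.}
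25 (1997).

\bibitem{Ba} A. G. Baydin, R. Cornish, D. Mart\'{\i}nez Rubio,
M. Schmidt, F. Wood, Online learning rate adaptation with hypergradient
descent, \textit{Proc. ICLR}, 2018.

\bibitem{BP} P. Bougerol, N. Picard, Strict stationarity of generalized
autoregressive processes, \textit{Ann. Probab.} 20 (1992).

\bibitem{BZ} M. V. Burnashev, K. Sh. Zigangirov, An interval estimation
problem for controlled observations, \textit{Problems Inform.
Transmission} 10 (1974).

\bibitem{DDC} D. Davis, D. Drusvyatskiy, V. Charisopoulos, Stochastic
algorithms with geometric step decay converge linearly on sharp
functions, arXiv:1907.09547.

\bibitem{DPT} I. Diakonikolas, J. Park, C. Tzamos, ReLU regression with
Massart noise, \textit{Proc. NeurIPS}, 2021.

\bibitem{DV} J. Dunagan, S. Vempala, A simple polynomial-time rescaling
algorithm for solving linear programs, \textit{Math. Program.} 114
(2008).

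\bibitem{FRPU} U. Feige, P. Raghavan, D. Peleg, E. Upfal, Computing with
noisy information, \textit{SIAM J. Comput.} 23 (1994).

\bibitem{HH} P. Hall, C. C. Heyde, \textit{Martingale Limit Theory and
Its Application}, Academic Press, 1980.

\bibitem{HO} N. Hansen, A. Ostermeier, Completely derandomized
self-adaptation in evolution strategies, \textit{Evol. Comput.} 9 (2001).

\bibitem{HC} M. E. Hellman, T. M. Cover, Learning with finite memory,
\textit{Ann. Math. Statist.} 41 (1970).

\bibitem{Ho} M. Horstein, Sequential transmission using noiseless
feedback, \textit{IEEE Trans. Inform. Theory} 9 (1963).

\bibitem{Ja} N. S. Jayant, Adaptive delta modulation with a one-bit
memory, \textit{Bell System Tech. J.} 49 (1970).

\bibitem{JNR} H. Jeong, D. Needell, E. Rebrova, Stochastic gradient
descent for streaming linear and rectified linear systems with
adversarial corruptions, arXiv:2403.01204.

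\bibitem{KK} R. M. Karp, R. Kleinberg, Noisy binary search and its
applications, \textit{Proc. SODA}, 2007.

\bibitem{Ke} H. Kesten, Accelerated stochastic approximation,
\textit{Ann. Math. Statist.} 29 (1958).

\bibitem{Lim} E. Lim, On the convergence rate for stochastic
approximation in the nonsmooth setting, \textit{Math. Oper. Res.} 36
(2011).

\bibitem{PPS} R. Paes Leme, C. Podimata, J. Schneider, Density-based
algorithms for corruption-robust contextual search and convex
optimization, arXiv:2206.07528.

\bibitem{PDF} S. Pesme, A. Dieuleveut, N. Flammarion, On
convergence-diagnostic based step sizes for stochastic gradient descent,
\textit{Proc. ICML}, 2020.

\bibitem{PC} A. Plakhov, P. Cruz, A stochastic approximation algorithm
with multiplicative step size adaptation, arXiv:math/0503434.

\bibitem{RB} M. Riedmiller, H. Braun, A direct adaptive method for faster
backpropagation learning: the RPROP algorithm, \textit{Proc. IEEE Int.
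Conf. Neural Networks}, 1993.

\bibitem{RM} H. Robbins, S. Monro, A stochastic approximation method,
\textit{Ann. Math. Statist.} 22 (1951).

\bibitem{Sh} N. Z. Shor, \textit{Minimization Methods for
Non-Differentiable Functions}, Springer, 1985.

\bibitem{SA} F. M. Silva, L. B. Almeida, Speeding up backpropagation, in
\textit{Advanced Neural Computers}, North-Holland, 1990.

\bibitem{Ty} D. E. Tyler, A distribution-free $M$-estimator of
multivariate scatter, \textit{Ann. Statist.} 15 (1987).

\bibitem{Va} M. Valadier, Young measures, in \textit{Methods of Nonconvex
Analysis}, Lecture Notes in Math. 1446, Springer, 1990.

\bibitem{WFH} R. Waeber, P. I. Frazier, S. G. Henderson, Bisection search
with noisy responses, \textit{SIAM J. Control Optim.} 51 (2013).

\bibitem{YBR} Y. Yu, M. Banerjee, Y. Ritov, The root finding problem
revisited: beyond the Robbins--Monro procedure, arXiv:2508.17591.

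\end{thebibliography}

\end{document}
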